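# The Limits of the Advantage of the Fewer

Claude

*Autonomous unpublished manuscript*

### (an Inverse-Square Law for Ranked Lists on a Binary Issue)

**Abstract.** Germano and Sobbrio showed that, under cardinal popularity scores, a signal attracts more traffic when fewer websites carry it. We study how far this *advantage of the fewer* extends to lists sorted by realized clicks, with two signals and a fixed number of websites. The list freezes almost surely, possibly at one of several limits. If attention satisfies a three-term inequality whose equality case is inverse-square decay, then the highest and the lowest limit traffic of a signal both weakly decrease in its number of websites, for every population of users. Every geometric attention curve violates the inequality, and for some populations more websites then get more long-run traffic with probability one. This occurs at the parameters estimated by Germano, Gómez and Le Mens. We also find the sharp bound, over all attention curves and populations, on such sure reversals: the guaranteed gain can approach, but never reach, one half of all traffic.

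**Keywords**: Ranking Algorithm, Popularity Ranking, Position Bias, Few-Get-Richer, Asymptotic Learning.

## 1 Introduction

A platform that orders content by popularity affects how much each point of view is read. Germano and Sobbrio (2018), henceforth GS, found that it does so in an unexpected way. Readers interested in a signal spread their clicks over the websites that carry it. When those websites are few, each ranks high, and together they capture more undecided readers. GS call this the *advantage of the fewer* ($AOF$) and relate it to the success of misinformation.

They prove $AOF$ for a ranking that assigns cardinal scores. Search engines, however, display lists, in which the attention a website receives depends on its position. GS argue that the effect extends to lists, and support this with a numerical example in which attention falls geometrically with position. Germano, Gómez and Le Mens (2019), henceforth GGL, adopt the same specification. We ask when the effect does extend, and how badly it can fail. We obtain three main results, for a binary issue and a fixed total number of websites.

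First, the answer depends on the shape of the attention curve. Let $w_i$ be the attention paid to position $i$. If

$$(w_{i-1}+w_i)(w_i+w_{i+1})\le 4\,w_{i-1}w_{i+1}\quad\text{for all } i,$$

then, for every population, both the highest and the lowest possible long-run traffic of a signal weakly decrease in its number of websites. Equality corresponds to inverse-square decay. The power laws $w_i=i^{-a}$ satisfy the inequality for $a\le1.8$.

Second, if the inequality fails at every position, there are populations for which each additional website raises long-run traffic with probability one. Every geometric curve is of this kind. At GGL's own estimates, long-run traffic strictly increases as a class grows from one to nine items out of twenty.

Third, we determine how large such a reversal can be. If traffic is surely at most $x$ with fewer websites and surely at least $x'$ with more, then

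$$x'\le\max\Big\{\frac{x}{1-x},\ \frac1{2-x}\Big\},$$

whatever the curve and the population. Every reversal within this bound can be approximated with the individuals of GS. For instance, one correct website can end up with about half of the traffic, while a larger minority of correct websites ends up with nearly all of it.

Two qualifications apply. Our results concern the long run. Also, a list can have several limits, and we do not compute their probabilities. When the two numbers of websites being compared are far enough apart, our positive result orders all limits, and hence expected traffic. When they are close, it orders only the extreme limits.

**Related Literature.**

The closest result for lists is Proposition 1 of GGL. It assumes geometric attention with ratio $\beta$, and users who are indifferent apart from small and equal shares committed to each class. It shows that fewer than $M/(1+\beta)$ items out of $M$ get more traffic than more than $\beta M/(1+\beta)$ items. GGL leave users with partial preferences to numerical analysis. Our Proposition 3 extends their comparison to all curves and populations. Our other results address monotonicity in the number of websites, which GS prove for cardinal scores and which, to our knowledge, had only been simulated for lists.

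Analytis, Gelastopoulos and Stojic (2023) characterize the possible limits of ranking-based processes, and our stable lists are their terminal rankings. They prove convergence under a pairwise reinforcement assumption. That assumption need not hold here, because whether a website gains on its neighbor depends on the rest of the list. Gaeta et al. (2022) find a power-law threshold for a different question, the alignment of popularity with quality.

We borrow several ideas. Our convergence proof adapts the fictitious-play arguments of Monderer and Shapley (1996) and Monderer, Samet and Sela (1997). Its potential is a logarithmic Nash welfare, related to the objective that Zhu, Cheung and Xie (2023) use for cardinal popularity. The three-term inequality is a cross-ratio condition on cumulative attention, a discrete analogue of the sign conditions on the Schwarzian derivative in one-dimensional dynamics (de Melo and van Strien, 1993).

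Section 2 sets up the model. Section 3 gives the inverse-square law, and Section 4 bounds reversals. Section 5 turns to asymptotic learning, Section 6 to entry and additional signals, and Section 7 concludes. The proofs are in the Appendix.

## 2 The Model

We use the list model of GS (Example A3 of their Online Appendix) and GGL, with an arbitrary attention curve and population.

### 2.1 Information Sources

There are $M\ge3$ websites, each carrying one of two signals. Let $J$ be the set carrying a given signal, and let $k=\#J$, with $1\le k\le M-1$. We call the other websites *outsiders* and write $\nu_k=k/(M-k)$.

### 2.2 Individuals

**Website content.** Individuals $n=1,2,\ldots$ have independent types $g\in[0,1]$ with a common distribution, the *population*. We assume $\mathbb P(0<g<1)>0$. Type $g$ has ranking-free values

$$v_m=\frac gk\ \text{ for } m\in J,\qquad v_m=\frac{1-g}{M-k}\ \text{ for } m\notin J.$$

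Thus $g$ is the probability of choosing $J$ when positions do not matter.

In a *GS population*, $g=\gamma I_1+(1-\gamma)I_2$, where $\gamma\in(0,1)$ and $I_1,I_2$ are independent indicators. The first has mean $p$ if the signal of $J$ is correct, and $1-p$ otherwise. The second has mean $\mu$ if $J$ is the majority, and $1-\mu$ otherwise. GS take $M$ odd and require $\frac12<p<\mu q$, where $\mu\le1$ and $q<1$ is the accuracy of a website.

**Website positions.** An *attention curve* is a sequence $w_1>\cdots>w_M>0$. Write

$$\Lambda_k=w_1+\cdots+w_k,\qquad \beta=\max_i\, w_i/w_{i+1}.$$

A *list* $r$ puts each website $m$ in a distinct position $r(m)$. An individual facing $r$ clicks on exactly one website. Averaged over types, website $m$ is chosen with probability

$$\rho_m(r)=\mathbb E\left[\frac{w_{r(m)}v_m}{\sum_{m'}w_{r(m')}v_{m'}}\right].\tag{1}$$

### 2.3 Ranking Algorithm

Websites start with arbitrary click counts. Individual $n$ sees a list $r_n$ sorted by decreasing count, and her click adds one to the count of the chosen website. Ties may be broken by any rule based on the past and on independent randomization.

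A list $r$ is *stable* if $\rho_m(r)$ strictly decreases from its top to its bottom.

**Proposition 1.** *With probability one, $r_n$ is eventually constant and equal to a stable list. For any initial counts, every stable list is the limit with positive probability.*

### 2.4 Limit Traffic

The *limit traffic* of $J$ is its long-run share of clicks. By Proposition 1, its possible values are exactly the sums $\sum_{m\in J}\rho_m(r)$ over stable lists $r$. Let $\overline x(k)$ be the largest of these values and $\underline x(k)$ the smallest.

**Definition 1.** *Fix an attention curve and a population. We say that $AOF$ holds if $\overline x(k)$ and $\underline x(k)$ are both weakly decreasing in $k$. There is a* sure reversal *from $k$ to $k'>k$ if $\overline x(k)<\underline x(k')$.*

A sure reversal contradicts the advantage of the fewer however limits are selected. All comparisons hold the population fixed, except in Section 5. For GS populations this means that $k$ and $k'$ lie on the same side of $M/2$, as in GS.

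## 3 Attention Decay and the Advantage of the Fewer

For $2\le i\le M-1$, define

$$C_i=\frac{(w_{i-1}+w_i)(w_i+w_{i+1})}{w_{i-1}w_{i+1}}.$$

**Proposition 2.** *Fix an attention curve.*

1. *If $C_i\le4$ for all $i$, then $AOF$ holds for every population.*
2. *If $C_i>4$ for all $i$, then limit traffic is deterministic and strictly increasing in $k$ for every population with*
$$\frac{\mathbb E g}{1-\mathbb E g}\ge\frac{\beta\Lambda_M}{w_M}.\tag{2}$$
3. *Consequently, $AOF$ holds for every population on every block $(w_i,\ldots,w_j)$ of at least three consecutive positions if and only if all $C_i\le4$.*

The mechanism behind part 2 is simple. A small set of websites with many interested readers rises to the top, and then it can rise no further. Its traffic depends on its average attention relative to that of the outsiders,

$$T_k=\frac{\Lambda_k/k}{(\Lambda_M-\Lambda_k)/(M-k)}.$$

One more website lowers the numerator. It also lowers the denominator, because the outsiders lose their best position. When all $C_i>4$, the second effect is the larger. Part 1 requires more work, since the two signals can be interleaved in many ways in the limit.

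**Corollary 1.**

1. *Let $w_{i+1}/w_i=(i+\eta)/(i+\eta+a)$ with $a>0$ and $\eta>-1$, so that $w_i$ decays like $i^{-a}$. Then $AOF$ holds for every population if and only if $a\le2$.*
2. *Let $w_i=i^{-a}$. Then $AOF$ holds for every population if $0<a\le1.8$, and fails for some population if $a\ge2$.*
3. *Let $w_i=\beta^{M-i}$. Then $AOF$ fails for some population, for every $\beta>1$.*

*In each case of failure, there is a sure reversal at every step from $k$ to $k+1$.*

The boundary curves in part 1 are $w_i\propto1/((i+\eta)(i+\eta+1))$, which explains our title. Power-law fits to search logs give exponents of $1.5$ and $1.63$ (Cho and Roy, 2004; Fortunato et al., 2005). To the extent that these fits measure attention, they fall on the side where $AOF$ holds. The geometric curve falls on the other side.

**Example 1.** GGL ran an experiment with $M=20$ pictures of cats and dogs, and estimated a geometric curve with $\beta=1.22$. Taking $J$ to be the dog pictures, their fitted population has $g=0.26,\ 0.5,\ 0.92$ with probabilities $0.30,\ 0.15,\ 0.55$. For every $k\le9$, the set $J$ ends on top with probability one, and its limit traffic strictly increases in $k$:

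| $k$ | 1 | 3 | 5 | 8 | 9 |
|---|---|---|---|---|---|
| $T_k$ | 4.278 | 4.786 | 5.381 | 6.455 | 6.866 |
| Limit traffic | 0.841 | 0.852 | 0.864 | 0.881 | 0.886 |

This is compatible with the decreasing pattern in GGL's simulations, which stop after about one hundred users. It shows that the pattern does not persist at these parameters.

Under $AOF$, a particular limit with fewer websites can still lie below a particular limit with more. For $w=(6,2,1)$ and $g\equiv\frac12$, we have $C_2=4$, while $\underline x(1)=4/11$ and $\overline x(2)=7/11$. The next result says when all limits are ordered.

**Proposition 3.** *Fix an attention curve.*

1. *Suppose $\nu_{k'}\ge\beta^2\nu_k$. Then $\underline x(k)\ge\overline x(k')$ for every population if and only if $T_k\ge T_{k'}$ and $T_{M-k'}\ge T_{M-k}$. Both inequalities hold when all $C_i\le4$.*
2. *Fix a population and let $G=\mathbb Eg/(1-\mathbb Eg)$. If $\nu_k\le G/\beta$, then $\underline x(k)>\mathbb Eg$. If $\nu_k\ge\beta G$, then $\overline x(k)<\mathbb Eg$.*

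Here $\mathbb Eg$ is the traffic under equal attention, the random ranking benchmark of GS. Part 2 is a weaker form of the effect that survives for every curve: a set that is small enough beats the benchmark, and a set that is large enough falls below it. The case $G=1$ contains the proposition of GGL.

## 4 The Size of Reversals

We now place no restriction on the attention curve.

**Proposition 4.**

1. *For every attention curve, every population and all $k<k'$, the numbers $x=\overline x(k)$ and $x'=\underline x(k')$ satisfy*
$$x'\le\max\Big\{\frac{x}{1-x},\ \frac1{2-x}\Big\}.\tag{3}$$
*In particular, $x'-x<\frac12$.*
2. *Conversely, let $0<x<x'<1$ satisfy (3), and let $\varepsilon>0$. There exist $M$, an attention curve, a GS population, and $k<k'$ on the same side of $M/2$, such that the limit traffic at $k$ and at $k'$ is deterministic and within $\varepsilon$ of $x$ and $x'$, respectively.*

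So the bound is sharp at every $x$, even for the individuals of GS. More websites can take a signal from about one half of the traffic to nearly all of it, or from nearly none to about one half. They can never be sure to take it from one third to two thirds.

The curves in part 2 resemble a first page of results: attention is almost flat and then falls off. A single website at the top shares that page with its rivals, whereas a set large enough to fill the page pushes them off it.

## 5 Ranked Lists and Asymptotic Learning

Let $\mathcal P_L$ be the expected limit traffic of the correct signal when $L$ websites carry it, with $\mathcal P_0=0$ and $\mathcal P_M=1$. Following GS, ex ante efficiency is

$$\mathcal P=\sum_{L=0}^M\binom MLq^L(1-q)^{M-L}\,\mathcal P_L.$$

With cardinal scores, GS find that $\mathcal P_L$ weakly decreases in $L$, except at the two ends and at the change of majority. More accurate websites can therefore hurt learning. With lists, the opposite pattern can occur.

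**Corollary 2.** *Let $M$ be odd and $C_i>4$ for all $i$, as with geometric attention. Consider GS populations with $\gamma p/(1-\gamma p)\ge\beta\Lambda_M/w_M$. Then $\mathcal P_L$ is strictly increasing on $\{0,\ldots,M\}$, and $\mathcal P$ is strictly increasing in $q$.*

## 6 Robustness

The positive part of Proposition 2 assumes that websites switch between two signals. Neither the fixed number of websites nor the restriction to two signals can be dropped.

### 6.1 Entry

Suppose a website enters and lengthens the list. Let $w_1>w_2>\cdots>0$ be an infinite sequence, of which a list of length $M$ uses the first $M$ terms.

**Proposition 5.** *If $w_i=O(1/i)$, there are a population and a number $k$ such that, with one outsider, enlarging $J$ from $k$ to $k+1$ websites raises its limit traffic with probability one.*

### 6.2 Three Signals

Suppose the websites form three sets $J_1,J_2,J_3$. Types are now probability vectors $(g_1,g_2,g_3)$, and $v_m=g_j/\#J_j$ for $m\in J_j$.

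**Proposition 6.** *For every $M\ge4$ and every attention curve, there is a population for which changing the sizes from $(1,M-2,1)$ to $(1,M-3,2)$ raises the limit traffic of $J_3$ with probability one.*

The examples behind these two propositions use lopsided populations, and the gains may be small. They rule out any guarantee that covers all populations.

## 7 Conclusions

In a list sorted by clicks, the advantage of the fewer depends on how attention decays. On a binary issue with a fixed number of websites, the extreme limits obey it for every population when all $C_i\le4$. Under geometric attention it can be reversed with probability one. Over all curves, the guaranteed gain from additional websites can approach half of the traffic, and no more. A prediction about what happens when the carriers of a false claim become fewer therefore requires an estimate of the shape of the attention curve.

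Two questions remain open. One is whether $C_i\le4$ also orders expected traffic at nearby sizes, under some natural initial condition. The other is the exact condition for $AOF$ on a single curve along which $C_i-4$ changes sign.

## References

Analytis, P. P., Gelastopoulos, A. and Stojic, H. (2023). Ranking-based rich-get-richer processes. *Annals of Applied Probability*, 33. arXiv:1910.01066.

Cho, J. and Roy, S. (2004). Impact of search engines on page popularity. In *Proceedings of the 13th International Conference on World Wide Web*, 20–29.

de Melo, W. and van Strien, S. (1993). *One-Dimensional Dynamics*. Springer.

Fortunato, S., Flammini, A., Menczer, F. and Vespignani, A. (2005). The egalitarian effect of search engines. arXiv:cs/0511005.

Gaeta, R., Garetto, M., Ruffo, G. and Flammini, A. (2022). Reconciling the quality vs popularity dichotomy in online cultural markets. *ACM Transactions on Information Systems*. arXiv:2204.13536.

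Germano, F., Gómez, V. and Le Mens, G. (2019). The few-get-richer: a surprising consequence of popularity-based rankings. In *The World Wide Web Conference*, 2764–2770.

Germano, F. and Sobbrio, F. (2018). Opinion dynamics via search engines (and other algorithmic gatekeepers). arXiv:1810.06973. Revised version in *Journal of Public Economics*, 187 (2020), 104188.

Monderer, D., Samet, D. and Sela, A. (1997). Belief affirming in learning processes. *Journal of Economic Theory*, 73, 438–452.

Monderer, D. and Shapley, L. S. (1996). Fictitious play property for games with identical interests. *Journal of Economic Theory*, 68, 258–265.

Zhu, H., Cheung, Y. K. and Xie, L. (2023). Stability and efficiency of personalised cultural markets. In *Proceedings of the ACM Web Conference 2023*.

# APPENDIX

## A Limit Dynamics

This appendix uses only that the value vectors $v$ in (1) are i.i.d. probability vectors that have full support with positive probability. It therefore also covers Section 6.2.

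For a list $r$, let $u(r)=(\log w_{r(m)})_m$ and $\Phi(r)=\mathbb E\log\sum_m w_{r(m)}v_m$. Define

$$D(r',r)=\Phi(r')-\Phi(r)-\langle\rho(r),\,u(r')-u(r)\rangle.\tag{A.1}$$

Let $\Delta=u(r')-u(r)$, and let $\pi$ be a given type's vector of choice probabilities at $r$. Then

$$D(r',r)=\mathbb E\Big[\log\sum_m\pi_me^{\Delta_m}-\sum_m\pi_m\Delta_m\Big].$$

If $r'\ne r$, then $\Delta$ is nonzero and sums to zero, so it is not constant. Jensen's inequality gives $D(r',r)>0$. Let $\delta>0$ be the minimum of $D$ over pairs of distinct lists.

**Proof of Proposition 1.** Let $e_n$ be the unit vector of the $n$th click, and let $S_n=S_0+e_1+\cdots+e_n$ be the counts. By the rearrangement inequality, $r_{n+1}$ maximizes $\langle S_n,u(r)\rangle$ over lists. Hence

$$\langle S_n,u(r_{n+1})\rangle\ge\langle S_{n-1},u(r_n)\rangle+\langle e_n,u(r_n)\rangle.$$

Iterating, and using $\langle S_0,u(r_1)\rangle\ge\langle S_0,u(r_{n+1})\rangle$, we obtain

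$$\sum_{s\le n}\langle e_s,\,u(r_{n+1})-u(r_s)\rangle\ge0.\tag{A.2}$$

For each fixed list $r$, define

$$Z_n(r)=\sum_{s\le n}\langle e_s-\rho(r_s),\,u(r)-u(r_s)\rangle,\qquad K_n(r)=\#\{s\le n:r_s\ne r\}.$$

The process $Z_n(r)$ is a martingale with bounded increments, which vanish when $r_s=r$. By the Azuma–Hoeffding inequality and the Borel–Cantelli lemma, $Z_n(r)=O(n^{2/3})$ almost surely. Dividing the $s$th increment by $\max\{1,K_s(r)\}$ gives an $L^2$-bounded martingale. By Kronecker's lemma, $Z_n(r)=o(K_n(r))$ almost surely on the event $K_n(r)\to\infty$. In Steps 1 and 2 we fix a realization on which both estimates hold for all of the finitely many lists.

*Step 1: one list is displayed with frequency one.* Let $f_n$ be the empirical distribution of $r_1,\ldots,r_n$, and let $a_n=\frac1n\sum_{s\le n}\Phi(r_s)$. From (A.1) and (A.2),

$$\Phi(r_{n+1})-a_n\ \ge\ \frac1n\sum_{s\le n}D(r_{n+1},r_s)-\frac{Z_n(r_{n+1})}{n}\ \ge\ \delta\big(1-f_n(r_{n+1})\big)-O(n^{-1/3}).$$

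The left side equals $(n+1)(a_{n+1}-a_n)$, and $a_n$ is bounded. Therefore

$$\sum_n\frac{1-f_n(r_{n+1})}{n+1}<\infty.$$

The $n$th term equals $\frac12\|f_{n+1}-f_n\|_1$, so $f_n$ converges. Since the harmonic series diverges, $\limsup_n f_n(r_{n+1})=1$. The limit of $f_n$ is thus a point mass at some list $r^*$.

*Step 2: the list freezes.* By Step 1 and the martingale law of large numbers, $S_n/n\to\rho(r^*)$ almost surely. Every list displayed infinitely often, including $r^*$, therefore maximizes $\langle\rho(r^*),u(\cdot)\rangle$. So $\langle\rho(r^*),u(r_s)-u(r^*)\rangle=0$ for all large $s$. For such $s$, if $r_s\ne r^*$, then

$$\langle\rho(r_s),\,u(r_s)-u(r^*)\rangle=D(r_s,r^*)+D(r^*,r_s)\ge2\delta.$$

If $K_n(r^*)\to\infty$, it follows that

$$\sum_{s\le n}\langle e_s,\,u(r^*)-u(r_s)\rangle\le-2\delta K_n(r^*)+Z_n(r^*)+O(1)\to-\infty.$$

This contradicts (A.2) at the infinitely many $n$ with $r_{n+1}=r^*$. Hence $r_n=r^*$ eventually.

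*Step 3: the limits are the stable lists.* This step follows Analytis et al. (2023). All click probabilities are positive. If $r$ is not stable, some $m$ lies above some $m'$ with $\rho_m(r)\le\rho_{m'}(r)$. While $r$ is displayed, the lead of $m$ over $m'$ is a nondegenerate random walk with nonpositive drift. Such a walk almost surely becomes negative. So, from any given date, $r$ is displayed forever with probability zero.

If $r$ is stable, then under i.i.d. clicks from $\rho(r)$ the lead of each website over the next has positive drift, and is almost surely bounded below. With large enough initial leads, all leads stay positive forever with positive probability. Such leads can be produced by a finite sequence of clicks, which has positive probability. $\Box$

## B Proofs

**Preliminaries.** Given a list, let $W$ be the total attention of $J$ and $V=\Lambda_M-W$ that of the outsiders. The *relative attention* of $J$ is

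$$t=\frac{W/k}{V/(M-k)}=\frac{W}{\nu_kV}.$$

It ranges from $1/T_{M-k}<1$, when $J$ is at the bottom, to $T_k>1$, when $J$ is on top. By (1), the traffic of $J$ is

$$\theta(t)=\mathbb E[h],\qquad h=\frac{gt}{gt+1-g}.$$

Let $X=\theta/(1-\theta)$. Since $0<t\theta'(t)=\mathbb E[h(1-h)]\le\theta(1-\theta)$,

$$X(t)\text{ is strictly increasing, and }X(t)/t\text{ is weakly decreasing.}\tag{B.1}$$

Among websites with the same signal, clicks are proportional to attention. The ratio of clicks per unit of attention in $J$ to clicks per unit of attention outside $J$ is

$$c=c_k(t)=X(t)\frac VW=\frac{X(t)}{\nu_kt}.$$

Call adjacent positions $(i,i+1)$ a *JO pair* if a member of $J$ is directly above an outsider, and an *OJ pair* in the opposite case. A list is stable if and only if

$$c>\frac{w_{i+1}}{w_i}\ \text{ at every JO pair},\qquad c<\frac{w_i}{w_{i+1}}\ \text{ at every OJ pair}.\tag{B.2}$$

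Exchanging the two signals replaces $(k,g,t,X,c)$ by $(M-k,1-g,1/t,1/X,1/c)$. We refer to this as *symmetry*.

**Lemma B.1.**

*(a) If some list has $c\ge1$ and relative attention $t$, then $\overline x(k)\ge\theta(t)$.*

*(b) If $c_k(T_k)\ge\beta$, then $J$ is on top in every stable list. Condition (2) implies $c_k(T_k)\ge\beta$ for all $k$.*

*Proof.* (a) A list $r$ that maximizes $\Phi$ is stable. Otherwise some $m$ lies above some $m'$ with $\rho_m(r)\le\rho_{m'}(r)$. Exchanging them gives a list $r'$ with $\langle\rho(r),u(r')-u(r)\rangle\ge0$, and then $\Phi(r')>\Phi(r)$ by (A.1).

Now $\Phi$ depends on the list only through $W$:

$$\Phi=\mathbb E\log\Big(\frac{gW}k+\frac{(1-g)(\Lambda_M-W)}{M-k}\Big).$$

This function is concave in $W$. Its derivative $\theta/W-(1-\theta)/V$ is nonnegative when $c\ge1$. So no list with smaller $W$ than the given one has larger $\Phi$, and some maximizer has relative attention at least $t$.

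(b) By (B.1), every list has $c\ge c_k(T_k)\ge\beta$, so (B.2) excludes OJ pairs. Under (2), $c_k(T_k)\ge X(1)\,w_M/\Lambda_M\ge\beta$. $\Box$

**Lemma B.2.** *If all $C_i\le4$, then $T_k$ is weakly decreasing in $k$. If all $C_i>4$, it is strictly increasing.*

*Proof.* Let $\varphi_k=k/\Lambda_k$. Then

$$\frac1{T_k}=1-\Lambda_M\,\frac{\varphi_M-\varphi_k}{M-k}.$$

It suffices to show that $\varphi$ is concave in the first case and strictly convex in the second. Put $\Lambda_0=0$ and $\sigma_k=w_{k+1}\Lambda_{k-1}/(w_k\Lambda_{k+1})$, so that $\sigma_1=0$. For $2\le k\le M-1$,

$$\varphi_{k+1}-2\varphi_k+\varphi_{k-1}=\frac{w_k}{\Lambda_{k-1}\Lambda_k}\big[(k-1)-(k+1)\sigma_k\big].$$

The identity $w_k\Lambda_{k+1}+w_{k+1}\Lambda_{k-1}=(w_k+w_{k+1})\Lambda_k$ gives

$$1+\sigma_{k-1}=\frac{(w_{k-1}+w_k)\Lambda_{k-1}}{w_{k-1}\Lambda_k},\qquad 1+\frac1{\sigma_k}=\frac{(w_k+w_{k+1})\Lambda_k}{w_{k+1}\Lambda_{k-1}}.$$

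Hence $(1+\sigma_{k-1})(1+1/\sigma_k)=C_k$.

If $\sigma_{k-1}\ge(k-2)/k$ and $C_k\le4$, then $1+1/\sigma_k\le2k/(k-1)$, that is, $\sigma_k\ge(k-1)/(k+1)$. Likewise, if $\sigma_{k-1}\le(k-2)/k$ and $C_k>4$, then $\sigma_k<(k-1)/(k+1)$. Both claims follow by induction from $\sigma_1=0$. $\Box$

The next lemma extends the first half of Lemma B.2 to interleaved lists. For a nonempty set $I$ of positions, let $w(I)$ be its total attention and $\bar w(I)$ its average attention.

**Lemma B.3.** *Suppose all $C_i\le4$. Fix a position $j$, and split the other positions into nonempty sets $I$ and $I'$, with $I\subset\{1,\ldots,j-1\}$. Let $R(I)=\bar w(I\cup\{j\})/\bar w(I)$, and likewise for other sets. Then $R(I)R(I')\le1$.*

*Proof.* For any nonempty set $E$ of positions not containing $j$,

$$R(E)-1=\frac{|E|\,w_j-w(E)}{(|E|+1)\,w(E)}.\tag{B.3}$$

If $j=M$, both factors are below one. Otherwise let $B=\{j+1,\ldots,M\}\subset I'$. The numerator in (B.3) is positive for $B$. Adding positions above $j$ lowers the numerator and raises the denominator, so $R(I')\le R(B)$.

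Let $\ell=|I|$ and $I^*=\{j-\ell,\ldots,j-1\}$. Since $w(I)\ge w(I^*)$, we have $R(I)\le R(I^*)$. Finally, $R(I^*)R(B)$ is the ratio $T_{\ell+1}/T_\ell$ for the curve $(w_{j-\ell},\ldots,w_M)$. That curve inherits the hypothesis, so the ratio is at most one by Lemma B.2. $\Box$

**Proof of Proposition 2.** *Part 1.* We first note that

$$\frac{w_{j+1}}{w_j}>\frac{w_j}{w_{j-1}}\quad\text{for }2\le j\le M-1.\tag{B.4}$$

Otherwise, with $z=w_j/w_{j-1}<1$, we would have $C_j\ge(1+z)(1+1/z)>4$.

Take a stable list in which $J$ has $k+1\le M-1$ members, with values $t',c',W',V'$. Consider the lowest adjacent pair whose websites carry different signals. Let $j$ be the position of the member of $J$ in that pair. Turn this website into an outsider, and leave all positions unchanged. We obtain a list in which $J$ has $k$ members, with values $t,c,W,V$.

All websites below $j$ carry the same signal. So the positions other than $j$, grouped by signal, form sets $I,I'$ as in Lemma B.3, and

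$$t'/t=R(I)R(I')\le1.$$

Since also $V/W>V'/W'$, we get $c=X(t)V/W>c'$.

If $c\ge1$, Lemma B.1(a) gives $\overline x(k)\ge\theta(t)\ge\theta(t')$.

If $c<1$, we show that the new list is itself stable. Its OJ pairs satisfy (B.2) because $c<1$. The JO pairs it shares with the old list satisfy (B.2) because $c>c'$. The only possible new JO pair is $(j-1,j)$, and it can arise only if the chosen pair was the JO pair $(j,j+1)$. In that case, stability of the old list and (B.4) give

$$c>c'>\frac{w_{j+1}}{w_j}>\frac{w_j}{w_{j-1}}.$$

So again $\overline x(k)\ge\theta(t)\ge\theta(t')$.

This proves $\overline x(k)\ge\overline x(k+1)$. Applying the same conclusion to the outsiders gives $1-\underline x(k+1)\ge1-\underline x(k)$.

*Part 2.* By Lemma B.1(b), limit traffic equals $\theta(T_k)$ for every $k$. This is strictly increasing by Lemma B.2.

*Part 3.* If all $C_i\le4$, apply part 1 to each block. If some $C_i>4$, apply part 2 to $(w_{i-1},w_i,w_{i+1})$. $\Box$

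**Proof of Corollary 1.** For the curves in parts 1 and 3, respectively,

$$C_i-4=\frac{a(a-2)}{(i+\eta)(i+\eta+a-1)}\qquad\text{and}\qquad C_i-4=\frac{(\beta-1)^2}{\beta}.$$

In part 2, put $z=1/i\le\frac12$. Then

$$C_i=1+(1-z)^a+(1+z)^a+(1-z^2)^a.$$

This is convex in $a$, equals $4$ at $a=0$, and equals $4+z^4$ at $a=2$. So $C_i>4$ for $a\ge2$, and for $a\le1.8$ it suffices to check $a=1.8$. There,

$$\frac{C_i-4}{z^2}=a(a-2)+\sum_{j\ge2}\Big[2\binom a{2j}+(-1)^j\binom aj\Big]z^{2j-2}.$$

The brackets are positive because $1<a<2$, so the right side increases in $z$. At $z=\frac12$ we have $C_2=(1+0.5^{1.8})(1+1.5^{1.8})<3.96$. Hence all $C_i<4$. Proposition 2 now gives every claim. $\Box$

**Computations for Example 1.** Here

$$T_k=\frac{(20-k)(1.22^k-1)}{k\,(1-1.22^{k-20})},\qquad 1-\theta(t)=\frac{0.222}{0.26t+0.74}+\frac{0.15}{t+1}+\frac{0.044}{0.92t+0.08}.$$

These formulas give the table and $c_9(T_9)>1.38>\beta$. By Lemma B.2, $T_k$ is strictly increasing. So (B.1) gives $c_k(T_k)\ge c_9(T_9)$ for $k\le9$, and Lemma B.1(b) applies. $\Box$

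**Proof of Proposition 3.** By (B.2), a stable list has $c<\beta$ unless $J$ is on top, and $c>1/\beta$ unless $J$ is at the bottom.

*Part 1.* Suppose the two inequalities hold. Take stable lists for $k$ and $k'$, with relative attentions $t$ and $t'$. If $J$ is on top in the first, then $t=T_k\ge T_{k'}\ge t'$. If $J$ is at the bottom in the second, then $t'=1/T_{M-k'}\le1/T_{M-k}\le t$. In the remaining case,

$$\frac{X(t)}t<\beta\nu_k\le\frac{\nu_{k'}}\beta<\frac{X(t')}{t'},$$

and (B.1) gives $t'<t$.

Conversely, if $T_k<T_{k'}$, any population satisfying (2) has a sure reversal, by Lemma B.1(b). The case $T_{M-k'}<T_{M-k}$ follows by symmetry. The last assertion of part 1 is Lemma B.2.

*Part 2.* If a stable list has $t\le1$, then $J$ is not on top, and so $G=X(1)\le X(t)/t<\beta\nu_k$. Thus $\nu_k\le G/\beta$ forces $t>1$ and $\theta(t)>\theta(1)=\mathbb Eg$. The other claim follows by symmetry. $\Box$

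**Proof of Proposition 4.** *Part 1.* We construct lists for $k$ and $k'$ with relative attentions $t$ and $t'$ such that $\overline x(k)\ge\theta(t)$, $\underline x(k')\le\theta(t')$, and

$$X(t')-X(t)\le1\qquad\text{or}\qquad\frac1{X(t)}-\frac1{X(t')}\le1.\tag{B.5}$$

These alternatives say that $\theta(t')\le1/(2-\theta(t))$ or $\theta(t')\le\theta(t)/(1-\theta(t))$. Both bounds increase in $\theta(t)$, so (3) follows.

*Construction for $k$.* Start with $J$ on top. As long as the list is unstable and has $c<1$, it has a JO pair $(i,i+1)$ with $cw_i\le w_{i+1}$. Exchange the websites of that pair. Each exchange lowers $W$, so the procedure stops. The final list is stable or has $c\ge1$. By Lemma B.1(a), its relative attention $t$ satisfies $\overline x(k)\ge\theta(t)$ in either case.

We claim that either $t=T_k$, or there is $s\ge t$ with

$$c_k(s)<1,\qquad X(t)\ge X(s)-1,\qquad st\ge\big(X(s)/\nu_k\big)^2.\tag{B.6}$$

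If the final list has $c<1$, take $s=t$. If no exchange was made, then $t=T_k$. Otherwise the final list has $X(t)\ge\nu_kt$, and we let $s,W,V$ and $c<1$ be the values just before the last exchange. That exchange transfers attention $d=w_i-w_{i+1}$. From $cw_i\le w_{i+1}$, $w_i\le W$ and $w_{i+1}\le V$, we get

$$W-d\ge cW,\qquad V+d\le\frac Vc=\frac W{X(s)}.$$

Since $\nu_kt=(W-d)/(V+d)$, it follows that $t\ge c^2s$. Thus $st\ge(cs)^2=(X(s)/\nu_k)^2$. Moreover,

$$X(t)\ge\nu_kt=\frac{W+V}{V+d}-1\ge X(s)-1.$$

This proves the claim.

*Construction for $k'$.* By symmetry, there is a list for $k'$ whose relative attention $t'$ satisfies $\underline x(k')\le\theta(t')$, and for which either $t'=1/T_{M-k'}$, or there is $s'\le t'$ with

$$c_{k'}(s')>1,\qquad\frac1{X(t')}\ge\frac1{X(s')}-1,\qquad s't'\le\big(X(s')/\nu_{k'}\big)^2.\tag{B.7}$$

We verify (B.5) in four cases.

*Case 1: (B.6) and (B.7) both hold.* We have $c_{k'}(s)<c_k(s)<1<c_{k'}(s')$, so $s'<s$ by (B.1). Therefore

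$$st\ge\big(X(s)/\nu_k\big)^2>\big(X(s')/\nu_{k'}\big)^2\ge s't'.$$

So $s>t'$ or $t>s'$. If $s>t'$, then (B.6) gives the first alternative in (B.5). If $t>s'$, then (B.7) gives the second.

*Case 2: $t=T_k$ and (B.7) holds.* If $t\ge s'$, then (B.7) again gives the second alternative. Suppose $t<s'\le t'$. Let $A$ be the share of total attention held by $J$ in the list for $k'$, so that $t'=A/(\nu_{k'}(1-A))$. The top $k$ positions have at least the average attention of any $k'$ positions. Hence

$$t=T_k\ge\frac{\Lambda_k/k}{\Lambda_M/M}\ge\frac{AM}{k'}>\frac A{\nu_{k'}}.$$

Two applications of (B.1) now give

$$X(t)\ge t\,\frac{X(s')}{s'}>t\,\nu_{k'}>A,\qquad\frac{X(t)}{X(t')}\ge\frac t{t'}>1-A.$$

Adding these inequalities and dividing by $X(t)$ gives the second alternative.

*Case 3: (B.6) holds and $t'=1/T_{M-k'}$.* This follows from Case 2 by symmetry, which exchanges the two alternatives.

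*Case 4: $t=T_k$ and $t'=1/T_{M-k'}$.* Then $t>1>t'$, and (B.5) is immediate.

It remains to bound the difference. If $x\ge\frac12$, then $x'-x<\frac12$ because $x'<1$. If $0<x<\frac12$, then (3) gives

$$x'-x\le\max\Big\{\frac{x^2}{1-x},\ \frac{(1-x)^2}{2-x}\Big\}<\frac12.$$

*Part 2.* By lowering $x'$ slightly, we may assume that (3) is strict. Suppose first that $x'<x/(1-x)$. Let $Y=x/(1-x)$ and $Y'=x'/(1-x')$, and define

$$\lambda=\Big(\frac1Y-\frac1{Y'}\Big)^{-1}>1.$$

Note that $\lambda/Y=1+\lambda/Y'>1$. Fix $b\in(1,\lambda)$. For a large integer $K$, set

$$M=2K^2+1,\qquad P=\lfloor\lambda K/Y\rfloor,\qquad w_i=\frac1{1+b^{\,i-P}}.$$

This curve is strictly decreasing and has $\beta<b$. Moreover, $|w_i-\mathbf 1\{i\le P\}|\le b^{-|i-P|}$. So, as $K\to\infty$,

$$w_1\to1,\qquad\Lambda_K=K+O(1),\qquad\Lambda_M=P+O(1).$$

Define $\gamma$ by $\gamma/(1-\gamma)=\lambda\nu_K$, and consider first the population $g\equiv\gamma$. Then $X(t)=\lambda\nu_Kt$, so $c_k\ge\lambda>\beta$ for $k\in\{1,K\}$. By Lemma B.1(b), $J$ ends on top in both cases. The odds of its limit traffic are

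$$X(T_1)=\lambda\,\frac{\nu_K}{\nu_1}\,\frac{w_1}{\Lambda_M-w_1}\to Y,\qquad X(T_K)=\lambda\,\frac{\Lambda_K}{\Lambda_M-\Lambda_K}\to\frac{\lambda}{\lambda/Y-1}=Y'.$$

Fix $K$ so large that the two traffic shares are within $\varepsilon/2$ of $x$ and $x'$.

Now let $J$ carry the correct signal, and take the GS population with this $\gamma$, with $\mu=1$ and with $\frac12<p<q<1$. The set $J$ is a minority at both sizes, so $g=\gamma$ with probability $p$ and $g=0$ otherwise. As $p\to1$, the values $X(T_1)$ and $X(T_K)$ converge to those just computed. For $p$ close to one, the strict inequalities $c_k(T_k)>\beta$ persist, and the traffic shares are within $\varepsilon$ of $x$ and $x'$.

If instead $x'<1/(2-x)$, then the pair $(1-x',1-x)$ falls under the case just treated. In the resulting example, the outsiders number $M-K$ and $M-1$, and their traffic is within $\varepsilon$ of $x$ and $x'$, respectively. $\Box$

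**Proof of Corollary 2.** For the correct signal, $\mathbb Eg\ge\gamma p$, whether it is in the majority or the minority. So (2) holds in both cases, and $\mathcal P_L=\theta(T_L)\in(0,1)$ for $1\le L\le M-1$, with $\theta$ computed from the relevant population. By Lemma B.2, $T_L$ is strictly increasing. When the correct signal becomes the majority, the mean of $I_2$ rises from $1-\mu$ to $\mu$, which raises $\theta$ pointwise. Hence $\mathcal P_L$ is strictly increasing on $\{0,\ldots,M\}$. Finally,

$$\frac{d\mathcal P}{dq}=M\sum_{L=0}^{M-1}\binom{M-1}Lq^L(1-q)^{M-1-L}(\mathcal P_{L+1}-\mathcal P_L)>0.\qquad\Box$$

**Proof of Proposition 5.** When $k$ websites lie above a single outsider, their relative attention is $\tau_k=\Lambda_k/(kw_{k+1})$. If $\sum_iw_i=\infty$, then $\tau_k\to\infty$ because $kw_{k+1}$ is bounded. If $\sum_iw_i<\infty$, then $kw_{k+1}\to0$ because $w$ is decreasing, and again $\tau_k\to\infty$. So $\tau_{k+1}>\tau_k$ for some $k\ge2$.

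Choose a population satisfying (2) for both $M=k+1$ and $M=k+2$. By Lemma B.1(b), limit traffic is $\theta(\tau_k)$ before entry and $\theta(\tau_{k+1})>\theta(\tau_k)$ after it. $\Box$

**Proof of Proposition 6.** Let all individuals have the type proportional to $(1,\varepsilon,\varepsilon^2)$. Take $\varepsilon$ small. Then, in every list and for both vectors of sizes, each website of $J_1$ has a higher click probability than each website of $J_2$. The same holds for $J_2$ against $J_3$. By Appendix A, the limit list therefore has $J_1$ on top and $J_3$ at the bottom.

As $\varepsilon\to0$, the limit traffic of $J_3$ divided by $\varepsilon^2$ tends to $w_M/w_1$ for the first vector of sizes, and to $(w_{M-1}+w_M)/(2w_1)$ for the second. The second value is strictly larger. $\Box$
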